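# On the Complexity of the Hoeffding Decomposition under Markovian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hoeffding decomposition, or generalized functional ANOVA, splits a model into main effects and interactions while respecting the dependence between features. Computing it for dependent features is a recognized open problem, and known exact methods are exponential in the number of interacting features. We study its complexity for weighted automata under Markovian distributions. Under weak dependence, every component of fixed order has a fully polynomial additive approximation scheme, and can be estimated for any bounded model from a number of samples independent of the dimension. For symmetric binary chains of any correlation strength, we give a closed formula that computes every component exactly in polynomial time. We also prove two lower bounds. Under arbitrarily weak dependence, an exact main effect can have exponentially many bits. For general binary chains with probabilities in floating-point notation, approximating a main effect within a constant is #P-hard.

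## 1 Introduction

The decomposition of Hoeffding (1948) writes a function of $n$ independent features as a sum of components, one for each coalition of features. Stone (1994) and Hooker (2007) extended it to dependent features by requiring each component to be orthogonal to all functions of strictly smaller coalitions. The extension is a standard definition of main effects and interactions in interpretable ML and sensitivity analysis (Chastaing et al., 2012). Its weakness is computational. Even one main effect is defined through a linear system that couples all $2^n$ coalitions, and Bénard et al. (2026) describe the computation as a difficult open problem.

Existing methods restrict the interactions or pay for them. Purification (Lengerich et al., 2020) and TreeHFD (Bénard, 2025) work with tables of low-order interactions extracted from trees. Ferrere et al. (2026a,b) describe the component spaces explicitly through reciprocals of marginal probabilities. This gives an exact method for categorical inputs, but the linear system has exponential size in general. We know of no polynomial-time guarantee that allows both interactions of unbounded order and dependence along the whole input. We know of no hardness result either.

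Reciprocals of marginals are also the obstacle to computing conditional SHAP scores. Marzouk and de la Higuera (2024) overcame it for Markov chains. They encode coalitions as patterns and observe that the reciprocal probability of a pattern is a product of local weights. A sum of conditional expectations over all coalitions can then be assembled from local pieces. We carry this idea over to the Hoeffding decomposition, where such a sum must be *inverted* as well as evaluated.

We prove the following.

1. Under weakly dependent Markov chains of any fixed order, a component of order $k$ of a bounded weighted automaton can be approximated within $\varepsilon$ in time polynomial in $2^k$, $1/\varepsilon$ and the input size. Dimension-free bounds hold for all bounded models and all weakly dependent random fields of bounded degree (Section 3).
2. Under symmetric binary chains of any correlation strength, the entire decomposition is an explicit weighted automaton (Section 4).
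3. For general binary chains, exact computation in polynomial time is impossible, and approximation is #P-hard when probabilities are written in floating point (Section 5).

The last item separates the Hoeffding decomposition from SHAP, which is in FP for the same models and distributions.

Section 3 also borrows from statistical physics. Lemma 3.3 is an operator-valued form of the induction of Dobrushin (1996) for polymer models. Turning a convergent expansion into an algorithm by truncation follows Barvinok (2016), Patel and Regts (2017), and Helmuth et al. (2020).

## 2 Background

We fix a finite alphabet $\Sigma$. All distributions on $\Sigma^n$ are strictly positive, and $P_B$ denotes the marginal of $P$ on $B\subseteq[n]$.

• **Patterns.** A pattern is a word $p\in(\Sigma\cup\{\#\})^n$. Its *coalition* is $A=\{j:p_j\ne\#\}$. We write $L_p$ for the set of words that agree with $p$ on $A$, so that $P(L_p)=P_A(p)$.

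• **Weighted automata.** A weighted automaton (WA) computes $f(x)=\alpha^\top M_{x_1}\cdots M_{x_n}\beta$, with rational vectors and matrices. Its size is their dimension. Letting the matrices depend on the position multiplies the size by at most $n+1$.

We use three facts from Marzouk and de la Higuera (2024). The pointwise product of two WAs can be built in polynomial time. The sum of a WA over $\Sigma^n$ can be computed in polynomial time. Decision trees (DT) and disjoint DNFs convert to WAs in polynomial time.

• **Markovian distributions.** A chain of order $r$ has the form $P(x)=\prod_jP_j(x_j\mid x_{j-r},\dots,x_{j-1})$. The class of first-order chains is MARKOV. For fixed $r$, both $P$ and the indicator of $L_p$ are WAs of polynomial size. Hence $\mathbb E_P[f\,1_{L_p}]$ is computable in polynomial time for every WA $f$.

• **Weak dependence.** Let $\Delta\ge2$. A *$\Delta$-field of strength $\eta$* is a distribution

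$$P(x)\propto\pi(x)\prod_{e\in E}\bigl(1+\varphi_e(x)\bigr),\qquad\|\varphi_e\|_\infty\le\eta,$$

where $\pi$ is a positive product distribution. Each factor $\varphi_e$ depends on a nonempty set $N_e$ of at most $\Delta$ positions, and each position lies in at most $\Delta$ of these sets. The field is given by $\pi$ and the tables of the factors.

A chain is *$\eta$-weak* if $|P_j(\sigma\mid\cdot)/\pi_j(\sigma)-1|\le\eta$ for given distributions $\pi_j$. An $\eta$-weak chain of order $r$ is an $(r+1)$-field of strength $\eta$.

### 2.1 The Hoeffding decomposition

Let $\mathcal F_B$ be the space of functions of $x_B$, and let $\mathcal F_{<B}=\sum_{C\subsetneq B}\mathcal F_C$. Let $V_B$ be the orthogonal complement of $\mathcal F_{<B}$ in $\mathcal F_B$, taken in $L^2(P)$.

By induction, the spaces $V_C$ with $C\subseteq B$ span $\mathcal F_B$. Since $\dim V_B=(|\Sigma|-1)^{|B|}$, their sum is direct. Every $f$ therefore has a unique *Hoeffding decomposition*

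$$f=\sum_{B\subseteq[n]}f_B,\qquad f_B\in V_B.$$

The components with $|B|=1$ are the *main effects*.

For a product distribution $\pi$, let $E_j$ average out coordinate $j$, and set

$$\Pi_B=\prod_{j\in B}(I-E_j)\prod_{j\notin B}E_j.$$

These are mutually orthogonal projections of $L^2(\pi)$, and they sum to $I$. Let $H_B$ be the range of $\Pi_B$, and let $\varrho_B=P_B/\pi_B$. For $h\in H_B$ and $g\in\mathcal F_{<B}$, we have $\mathbb E_P[gh/\varrho_B]=\mathbb E_\pi[gh]=0$. Comparing dimensions gives the description of Ferrere et al. (2026a,b):

$$V_B=\{h/\varrho_B:h\in H_B\}.\tag{1}$$

For a class of models $\mathcal M$ and a class of distributions $\mathcal P$, we study the following problem.

• **Problem:** HFD$(\mathcal M,\mathcal P)$
**Instance:** $f\in\mathcal M$, $P\in\mathcal P$, and a pattern $p$ with coalition $A$.
**Output:** $f_A(p)$.

## 3 HFD admits an approximation scheme under weak dependence

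**Theorem 3.1.** *For every $\Delta$ there is $\eta_0>0$ with the following property. Let $P$ be a $\Delta$-field of strength at most $\eta_0$, let $\|f\|_\infty\le1$, let $p$ have coalition $A$, and let $\varepsilon\in(0,1)$.*

1. *We have $|f_A(p)|\le2^{(\Delta+2)|A|}$, whatever the value of $n$.*
2. *Given $P$, one can estimate $f_A(p)$ within $\varepsilon$, with probability $2/3$, from $O\bigl(4^{(\Delta+1)|A|}/(\pi_A(p)\varepsilon^2)\bigr)$ independent pairs $(X,f(X))$ with $X\sim P$.*
3. *If $P$ is a chain of order less than $\Delta$ and $f$ is a WA, one can compute $f_A(p)$ within $\varepsilon$ deterministically.*

*Both algorithms take time $(2^{|A|}/\varepsilon)^{O(1)}$ times a polynomial in the size of their input. The exponent depends only on $\Delta$ and $|\Sigma|$.*

The proof has three steps.

1. We express $f_A(p)$ through the inverse of an operator that sums over all coalitions (Lemma 3.2).
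2. We use the factorization of pattern probabilities to show that this inverse is local (Lemmas 3.3 and 3.4).
3. We truncate the resulting expansion and evaluate its terms.

### 3.1 Step 1: A sum over all coalitions

Define

$$Tg=\sum_{B\subseteq[n]}\Pi_B\,\mathbb E_P[g\mid X_B],\qquad\kappa_p(x)=\prod_{j\in A}\left(\frac{1[x_j=p_j]}{\pi_j(p_j)}-1\right).$$

Note that $\|\kappa_p\|_{L^1(\pi)}\le2^{|A|}$ and $\|\kappa_p\|^2_{L^2(\pi)}\le1/\pi_A(p)$.

**Lemma 3.2.** *The operator $T$ is invertible. The function $\psi=T^{-1}\kappa_p/\varrho_A(p)$ satisfies $f_A(p)=\mathbb E_P[\psi f]$ for every $f$.*

*Proof.* For $h\in H_B$ and any $g$,

$$\mathbb E_P[g\,h/\varrho_B]=\mathbb E_\pi\bigl[\mathbb E_P[g\mid X_B]\,h\bigr]=\mathbb E_\pi[(Tg)\,h].$$

If $Tg=0$, then by (1) the function $g$ is orthogonal to every $V_B$, so $g=0$.

Now take $g=\psi$. The right side becomes $\mathbb E_\pi[\kappa_ph]/\varrho_A(p)$. Since $\kappa_p\in H_A$, this vanishes for $B\ne A$. For $B=A$ it equals $h(p)/\varrho_A(p)$, because $E_jh=0$ for all $j\in A$. Summing over the components of $f$ proves the claim. ∎

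### 3.2 Step 2: The inverse of $T$ is local

Two factors are *adjacent* if their sets $N_e$ meet. Each factor is adjacent to at most $D=\Delta^2$ factors, itself included. Two sets of factors are *separated* if no member of one is adjacent to a member of the other. We write $N(F)=\bigcup_{e\in F}N_e$.

At most $D^{2k}$ connected sets of $k$ factors contain a given factor. Indeed, each is traced by a walk of length $2(k-1)$ around a spanning tree.

For a family $(Y^F)_{F\subseteq E}$, put

$$\widehat Y^F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}Y^{F'},\qquad\text{so that}\qquad Y^F=\sum_{F'\subseteq F}\widehat Y^{F'}.$$

The family is *multiplicative* if $Y^\emptyset=I$ and $Y^{F\cup F'}=Y^FY^{F'}$ whenever $F$ and $F'$ are separated.

Let $T^F$ and $\psi^F$ be the objects of Step 1 for the field that keeps only the factors in $F$. Across separated sets of factors, the probability of each pattern splits into a product, and so does its reciprocal. The sum over coalitions then splits too, which makes $(T^F)$ multiplicative. The next lemma inverts such families.

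**Lemma 3.3.** *Let $t_0=1/(3\cdot2^DD^2)$. Let $(Y^F)$ be a multiplicative family of operators on a finite-dimensional normed space. Suppose that $\|\widehat Y^F\|\le t_0^{|F|}$ for every nonempty connected $F$. Then every $Y^F$ is invertible, and $\|(Y^F)^{-1}\|\le2^{|F|}$.*

Call $F$ *rooted* if each of its connected components contains a factor $e$ with $N_e\cap A\neq\emptyset$.

**Lemma 3.4.** *There is $\eta_0>0$, depending only on $\Delta$, such that the following holds for fields of strength at most $\eta_0$. The function $\widehat\psi^F$ depends only on the positions in $A\cup N(F)$, and it vanishes unless $F$ is rooted. Moreover, for $s\in\{1,2\}$,*

$$\|\widehat\psi^F\|_{L^s(P)}\le2^{|A|}(4D^2)^{-|F|}\|\kappa_p\|_{L^s(\pi)}.$$

Both lemmas are proved in Appendix A.

### 3.3 Step 3: Truncation

*Proof of Theorem 3.1.* At most $\Delta|A|$ factors meet $A$. Assigning each component of a rooted set to one such factor that it contains gives

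$$\sum_{F\text{ rooted}}(2D^2)^{-|F|}\le\Bigl(1+\sum_{k\ge1}D^{2k}(2D^2)^{-k}\Bigr)^{\Delta|A|}=2^{\Delta|A|}.\tag{2}$$

Let $\psi_m$ be the sum of $\widehat\psi^F$ over rooted sets with $|F|\le m$. Since $\psi=\sum_F\widehat\psi^F$, Lemma 3.4 and (2) yield

$$\begin{aligned}\|\psi\|_{L^s(P)},\ \|\psi_m\|_{L^s(P)}&\le2^{(\Delta+1)|A|}\|\kappa_p\|_{L^s(\pi)},\\ \|\psi-\psi_m\|_{L^1(P)}&\le2^{(\Delta+2)|A|-m}.\end{aligned}\tag{3}$$

Claim 1 follows from Lemma 3.2 and the case $s=1$.

Take $m=(\Delta+2)|A|+\lceil\log_2(2/\varepsilon)\rceil$. Then $\mathbb E_P[\psi_mf]$ is within $\varepsilon/2$ of $f_A(p)$.

By (2), there are at most $2^{\Delta|A|}(2D^2)^m$ rooted sets of size at most $m$. They can be listed by adding one factor at a time. Each $\widehat\psi^F$ is a table on at most $|A|+\Delta m$ positions. It is obtained by solving $2^{|F|}$ rational linear systems of order at most $|\Sigma|^{|A|+\Delta m}$. All this fits in the stated time.

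For claim 2, average $\psi_m(X)f(X)$ over the sample and apply Chebyshev's inequality, using (3) with $s=2$.

For claim 3, each table is a linear combination of indicators $1_{L_{p'}}$. Each term $\mathbb E_P[f\,1_{L_{p'}}]$ is computed exactly as in Section 2. ∎

## 4 HFD(WA, SYM) and HFD(DT, SYM) are in FP

Let $\Sigma=\{-1,1\}$ and put $x_0=1$. The class SYM consists of the chains

$$P(x)=\prod_{j=0}^{n-1}\frac{1+\rho_jx_jx_{j+1}}2,\qquad|\rho_j|<1.$$

The initial bias $\rho_0$ is arbitrary, and the correlations may be arbitrarily close to $\pm1$.

Write $\rho_{b,b'}=\rho_b\cdots\rho_{b'-1}$. For $B=\{b_1<\dots<b_k\}$ and $b_0=0$, define

$$u^P_B(x)=\prod_{i=1}^kx_{b_i}\bigl(1-\rho_{b_{i-1},b_i}\,x_{b_{i-1}}x_{b_i}\bigr).$$

Let $\partial_ag=\frac12(g|_{x_a=1}-g|_{x_a=-1})$ and $\partial_A=\prod_{a\in A}\partial_a$. Let $P^A$ be the chain obtained by replacing $\rho_a$ with $-\rho_a$ for every $a\in A\setminus\{n\}$.

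**Theorem 4.1.** *For $P\in\mathrm{SYM}$, every $f$ and every $A$,*

$$f_A=u_A^P\cdot\mathbb E_{P^A}[\partial_Af].\tag{4}$$

*If $f$ is a WA, then a WA computing the map $p\mapsto f_A(p)$ on all patterns can be built in polynomial time.*

**Corollary 4.2.** *HFD is in FP under SYM for WAs, disjoint DNFs and decision trees.*

The corollary follows from the conversions recalled in Section 2.

*Proof of Theorem 4.1.* The probability of a pattern factors over consecutive revealed positions:

$$P_B(x)=\prod_{i=1}^k\tfrac12\bigl(1+\rho_{b_{i-1},b_i}x_{b_{i-1}}x_{b_i}\bigr).$$

For $z=\pm1$ we have $1/(1+\rho z)=(1-\rho z)/(1-\rho^2)$. So (1), with $\pi$ uniform, shows that $u_B^P$ spans $V_B$.

• **Derivatives of the basis.** If $a\notin B$, then $\partial_au_B^P=0$. If $a\in B$, then $\partial_a$ removes the factor $x_a$ and averages the remaining product over $x_a$.

When $a=\max B$, the only remaining factor involving $x_a$ averages to $1$. Otherwise, let $l<a<r$ be the neighbours of $a$ in $B\cup\{0\}$. The average of $(1-\rho_{l,a}x_lx_a)(1-\rho_{a,r}x_ax_r)$ is $1+\rho_{l,r}x_lx_r$. This is the factor of the gap $(l,r)$ after $\rho_a$ changes sign, and no other gap is affected by that change.

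In both cases $\partial_au^P_B=u^{P^{\{a\}}}_{B\setminus\{a\}}$. By iteration, $\partial_Au_B^P$ equals $u^{P^A}_{B\setminus A}$ if $A\subseteq B$, and $0$ otherwise. Its mean under $P^A$ is therefore $1[B=A]$. Expanding $f$ in the basis $(u_B^P)$ gives (4).

• **The automaton.** The map $p\mapsto u_A^P(p)$ is computed by a deterministic WA that remembers the current position, the last revealed position and the symbol found there. These are the states that Marzouk and de la Higuera use for $1/P(L_p)$.

For the second factor,

$$\mathbb E_{P^A}[\partial_Af]=\sum_xP^A(x)\,\alpha^\top M'_1\cdots M'_n\beta,$$

where $M'_j=\frac12(M_1-M_{-1})$ if $j\in A$, and $M'_j=M_{x_j}$ otherwise. A WA reading $p$ computes this sum by storing $j$, $x_j$, whether $j\in A$, and a state of $f$. The product of the two automata computes (4). ∎

## 5 HFD(WA, MARKOV) is intractable

In this section $\Sigma=\{0,1\}$. A *flip probability* is the probability of a transition $0\to1$ or $1\to0$ at a given position.

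**Theorem 5.1.** *Suppose that the flip probabilities and $P(X_1=0)$ are powers of two, specified by their exponents in binary. Then approximating a main effect within $1/5$ is #P-hard under Turing reductions. This holds for WAs of size $O(n)$ with values in $\{-1,0,1\}$. Main effects of such WAs can be as large as $2^{\Omega(n)}$.*

**Theorem 5.2.** *Fix $\eta\in(0,1)$. For infinitely many $n$, there are an $\eta$-weak first-order chain, whose probabilities are fractions with $\operatorname{poly}(n)$ bits, and a WA of size $O(n)$ with values in $\{-1,0,1\}$, such that the reduced denominator of some main effect value has $2^{\Omega(n)}$ bits. In particular, HFD(WA, MARKOV) is not in FP.*

Thus Theorem 3.1 cannot be made exact, and its hypothesis of weak dependence cannot be removed.

### 5.1 Reduction strategy

Put $\lambda(f)=f_{\{n\}}(1)-f_{\{n\}}(0)$. When flips are very rare, $1/P_B$ is dominated by one of the two alternating words on $B$. We choose the flip probabilities so that the dominant word records the outcome of a knapsack inequality.

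**Lemma 5.3.** *Let $m$ be even, let $s_1,\dots,s_m$ be positive integers with sum $S$, and let $n=2m+2$. One can construct a WA $f:\{0,1\}^n\to\{-1,0,1\}$ of size $O(n)$, transition probabilities, and an initial distribution for each $t\in\{0,\dots,S\}$, such that*

$$\Bigl|\lambda(f)-\varsigma\sum_{\xi\in\{0,1\}^m}(-1)^{|\xi|}\,1[s\cdot\xi\le t]\Bigr|\le\frac1{100}.\tag{5}$$

*The sign $\varsigma=\pm1$ depends only on $m$. For each $t$, the construction takes polynomial time in the encoding of Theorem 5.1.*

The lemma is proved in Appendix B.

*Proof of Theorem 5.1.* Approximating $f_{\{n\}}(1)$ and $f_{\{n\}}(0)$ within $1/5$ determines the integer sum in (5) by rounding. Subtracting the sums for $t$ and $t-1$ gives

$$\sum_{\xi:\ s\cdot\xi=t}(-1)^{|\xi|}.$$

We reduce from counting the solutions of SUBSET SUM, which is #P-hard (Simon, 1977). Adding an item larger than the target makes $m$ even if necessary, and we may assume that the target lies in $[1,S]$. For each $k$, add $S+1$ to every item and $k(S+1)$ to the target. The solutions of the new instance are the original solutions with exactly $k$ items, so they all carry the same sign. Summing their numbers over $k$ gives the count.

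Finally, for $s_j=1$ and $t=m/2$, the sum in (5) equals $\pm\binom{m-1}{m/2}$. ∎

Lemma 5.3 also shows that $\lambda(f)$, as a function of the initial distribution, can oscillate exponentially often. Appendix C derives Theorem 5.2 from this.

## 6 Conclusion

Under Markovian distributions, the Hoeffding decomposition of a weighted automaton is exactly computable for symmetric binary chains, approximable under weak dependence, and intractable in general.

The results have three limits. Our threshold $\eta_0$ is independent of $n$ and $|\Sigma|$, but it is very small, and we have not located the true threshold. Theorem 5.1 uses probabilities given by their exponents, so constant-error approximation for strongly dependent chains written with ordinary fractions remains open. Finally, the lower bounds concern automata, and we do not know whether they extend to decision trees.

## References

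- Barvinok, A. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.
- Bénard, C. Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. NeurIPS, 2025.
- Bénard, C., Arfib, M., Labreuche, C., and Quétu, V. Hoeffding concept bottleneck models with applications to overhead images. arXiv:2606.00082, 2026.
- Chastaing, G., Gamboa, F., and Prieur, C. Generalized Hoeffding–Sobol decomposition for dependent variables. *Electronic Journal of Statistics*, 2012.
- Dobrushin, R. L. Estimates of semi-invariants for the Ising model at low temperatures. In *Topics in Statistical and Theoretical Physics*, AMS, 1996.
- Ferrere, B., Bousquet, N., Gamboa, F., Loubes, J.-M., and Muré, J. Exact functional ANOVA decomposition for categorical inputs models. arXiv:2603.02673, 2026a.
- Ferrere, B., Bousquet, N., Gamboa, F., and Loubes, J.-M. A structural characterization of generalized functional ANOVA. arXiv:2605.18422, 2026b.
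- Helmuth, T., Perkins, W., and Regts, G. Algorithmic Pirogov–Sinai theory. *Probability Theory and Related Fields*, 2020.
- Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
- Hooker, G. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *Journal of Computational and Graphical Statistics*, 2007.
- Lengerich, B., Tan, S., Chang, C.-H., Hooker, G., and Caruana, R. Purifying interaction effects with the functional ANOVA. AISTATS, 2020.
- Marzouk, R. and de la Higuera, C. On the tractability of SHAP explanations under Markovian distributions. ICML, 2024.
- Patel, V. and Regts, G. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 2017.
- Simon, J. On the difference between one and many. ICALP, 1977.
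- Stone, C. J. The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics*, 1994.

## Appendix A. Proofs of Lemmas 3.3 and 3.4

### A.1 Proof of Lemma 3.3

We show by induction on $|F|$ that $Y^F$ is invertible and that

$$\|(Y^F)^{-1}Y^{F\setminus\{e\}}\|\le2\qquad\text{for all }e\in F.\tag{6}$$

For a set $G$ of factors, let $G^+$ be the set of factors adjacent to some member of $G$. Then $G\subseteq G^+$ and $|G^+|\le D|G|$.

The family $\widehat Y$ inherits multiplicativity from $Y$. In the sum $Y^F=\sum_{F'\subseteq F}\widehat Y^{F'}$, group the sets containing $e$ by their component $G\ni e$. This gives

$$Y^F=Y^{F\setminus\{e\}}+\sum_{\substack{e\in G\subseteq F\\G\text{ connected}}}Y^{F\setminus G^+}\,\widehat Y^G.$$

Remove the factors of $G^+$ one at a time and apply (6) to the smaller sets. The resulting product telescopes, so $\|(Y^{F\setminus\{e\}})^{-1}Y^{F\setminus G^+}\|\le2^{D|G|}$. Hence

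$$\|(Y^{F\setminus\{e\}})^{-1}Y^F-I\|\le\sum_{k\ge1}(D^22^Dt_0)^k=\frac12.$$

A Neumann series gives invertibility and (6). Telescoping (6) down to the empty set gives $\|(Y^F)^{-1}\|\le2^{|F|}$. ∎

### A.2 Proof of Lemma 3.4

Set

$$t_1=4^{-\Delta-2}t_0^2,\qquad\eta_0=\frac{t_1}{2^{\Delta+6}D^2}.$$

For $z\in\mathbb C^E$, let $W^F=\prod_{e\in F}(1+z_e\varphi_e/\eta_0)$. The actual field corresponds to $z_e=\eta_0$ for all $e$, and setting $z_e=0$ deletes factor $e$. Unless stated otherwise, norms are those of complex $L^s(\pi)$.

• **A Cauchy estimate.** Suppose that $Y^F(z)$ is holomorphic near the polydisc $|z_e|\le R$, $e\in F$, and has norm at most $K$ there. Suppose also that $Y^{F'}$ is obtained from $Y^F$ by setting the variables outside $F'$ to zero. Then $\widehat Y^F$ is the sum of the Taylor terms of $Y^F$ that involve every variable. Cauchy's bound on the coefficients gives

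$$\|\widehat Y^F(z)\|\le K\Bigl(\frac u{R-u}\Bigr)^{|F|}\qquad\text{when all }|z_e|\le u<R.\tag{7}$$

• **The normalizers.** Assume $|z_e|\le t_0$, so that $|W^F|\le2^{|F|}$. Fix $B$ and $x_B$, and let

$$Z_B^F(x_B)=\mathbb E_\pi[W^F\mid X_B=x_B].$$

This scalar family is multiplicative, because $\pi$ is a product. Its transform is $\mathbb E_\pi[\prod_{e\in F}z_e\varphi_e/\eta_0\mid X_B=x_B]$, which has modulus at most $t_0^{|F|}$. Lemma 3.3 gives

$$2^{-|F|}\le|Z_B^F|\le2^{|F|}.\tag{8}$$

• **The operator.** On the same polydisc, define

$$T^Fg=\sum_{B\subseteq[n]}\Pi_B\,\frac{\mathbb E_\pi[W^Fg\mid X_B]}{Z_B^F}.$$

This agrees with the earlier definition at $z_e=\eta_0$, and it is holomorphic by (8).

A position $j\notin N(F)$ contributes the tensor factor $I-E_j$ when $j\in B$, and $E_j$ when $j\notin B$. These add up to $I$. So $T^F$ acts only on the coordinates in $N(F)$, and the sum may be restricted to coalitions inside $N(F)$.

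If $F$ and $F'$ are separated, every summand of $T^{F\cup F'}$ is a tensor product over $N(F)$ and $N(F')$. Summing over the two parts of the coalition shows that $(T^F)$ is multiplicative. Also, $T^F1=1$.

There are at most $2^{\Delta|F|}$ summands. Each has norm at most $2^{\Delta|F|}4^{|F|}$, by (8) and $\|I-E_j\|\le2$. Thus $\|T^F\|\le4^{(\Delta+1)|F|}$.

Apply (7) with $R=t_0$ and $u=t_1$. For $|z_e|\le t_1$, it gives

$$\|\widehat T^F\|\le\bigl(4^{\Delta+1}\cdot2t_1/t_0\bigr)^{|F|}\le t_0^{|F|}.$$

Lemma 3.3 now gives $\|(T^F)^{-1}\|\le2^{|F|}$ on this smaller polydisc.

• **The function $\psi^F$.** For $|z_e|\le t_1$, the function

$$\psi^F=\frac{Z_\emptyset^F}{Z_A^F(p)}\,(T^F)^{-1}\kappa_p$$

is holomorphic in $z$ and has norm at most $8^{|F|}\|\kappa_p\|$. It depends only on the positions in $U=A\cup N(F)$, and hence so does $\widehat\psi^F$.

Suppose that a component $G$ of $F$ satisfies $N(G)\cap A=\emptyset$. For every $G'\subseteq G$, we have $T^{G'}\kappa_p=\kappa_p$ and $Z^{G'}_A=Z^{G'}_\emptyset$. By multiplicativity, $\psi^{F'}=\psi^{F'\setminus G}$ for every $F'\subseteq F$. The alternating sum $\widehat\psi^F$ therefore vanishes.

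For arbitrary $F$, apply (7) with $R=t_1$ and $u=\eta_0$. At the actual field, it gives

$$\|\widehat\psi^F\|_{L^s(\pi)}\le(16\eta_0/t_1)^{|F|}\|\kappa_p\|_{L^s(\pi)}.$$

It remains to change the measure. At most $\Delta|U|$ factors meet $U$. Conditioning on the positions outside $U$ shows that

$$\frac{P_U}{\pi_U}\le\Bigl(\frac{1+\eta_0}{1-\eta_0}\Bigr)^{\Delta|U|}\le2^{|U|}\le2^{|A|+\Delta|F|}.$$

Since $2^{\Delta+4}\eta_0/t_1=1/(4D^2)$, the lemma follows. ∎

## Appendix B. Proof of Lemma 5.3

### B.1 The construction

Let $L=10S+10$ and $L_k=3^{m-k}L$ for $0\le k\le m$. From left to right, the positions are position $1$, then blocks $m,m-1,\dots,1$ of two positions each, then position $n$. Block $k$ has positions $c_k^0$ and $c_k^1$, ordered by increasing weight, where the weights are

$$w_1=L,\qquad w_{c_k^\xi}=L_k+L_{k-1}+2(-1)^ks_k\xi,\qquad w_n=L_0-1.$$

The weights $w_1,\dots,w_{n-1}$ are even and increasing, and $w_n$ is odd. All weights lie in $[0,2L_0]$, as does $w_n+2t$.

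Put $J=5nL_0$ and $\tau=2^{-10n^2}$. Define the chain by

$$\begin{aligned}P(X_1=0)&=\tau^{w_n+2t},\\P(X_{j+1}=1\mid X_j=0)&=\tau^{J+w_j-w_n},\\P(X_{j+1}=0\mid X_j=1)&=\tau^{J+w_n}.\end{aligned}$$

For $B=\{b_1<\dots<b_k\}$, let $a_B$ be the indicator of $x_B=1010\cdots$, and let $a'_B$ be the indicator of $x_B=0101\cdots$.

For $\xi\in\{0,1\}^m$, let $C_0=\{n\}$, let $C_k=C_{k-1}\cup\{c_k^{\xi_k}\}$, and let $B(\xi)=C_m\cup\{1\}$. Define

$$f=\sum_{\xi}(-1)^{|\xi|}a_{B(\xi)}.$$

This sum factors into one indicator at each end of the word and a difference of two indicators on each block. Hence $f$ takes values in $\{-1,0,1\}$ and is a WA of size $O(n)$.

### B.2 The least likely configurations

Fix $B\ni n$ with $k=|B|\ge2$. Define the *cost* of a configuration $x_B$ as the sum of the following terms:

- $w_n+2t$, if $x_{b_1}=0$;
- $J+w_{b_i}-w_n$, for each step $0\to1$ from $b_i$ to $b_{i+1}$;
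- $J+w_n$, for each step $1\to0$.

The probability $P_B(x_B)$ is the product of one initial marginal and $k-1$ transition probabilities across gaps. Each factor lies between $\frac12\tau^c$ and $n\tau^c$, where $c$ is its term in the cost, or zero if it has none. For the lower bound, make any required flip at the first opportunity and never flip again. For the upper bound, use a union bound over the position of a flip, together with the monotonicity of the weights. Therefore

$$2^{-n}\tau^{\operatorname{cost}(x_B)}\le P_B(x_B)\le n^n\tau^{\operatorname{cost}(x_B)}.$$

An alternating configuration costs at least $(k-1)(J-2L_0)$. Any other costs at most $(k-2)(J+2L_0)+2L_0$, which is smaller.

The number of downward steps minus the number of upward steps is $x_{b_1}-x_n$. So an alternating configuration costs exactly

$$(k-1)J+2t\,1[x_{b_1}=0]+\sum_{b\in B:\ x_b=0}w_b.$$

The cost of $0101\cdots$ minus that of $1010\cdots$ is thus $2t+\operatorname{alt}(B)$, where

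$$\operatorname{alt}(B)=w_{b_1}-w_{b_2}+w_{b_3}-\cdots.$$

This difference is odd, so there is a unique configuration $x^*$ of maximum cost. Its indicator $g_B$ equals $a'_B$ if $2t+\operatorname{alt}(B)>0$, and $a_B$ otherwise. Every other configuration satisfies

$$P_B(x^*)/P_B(x_B)\le(2n)^n\tau\le2^{-9n^2}.$$

By (1), $V_B$ is spanned by $(-1)^{|x_B|}/P_B(x_B)$. It therefore contains a function $v_B$ with $\|v_B-g_B\|_\infty\le2^{-9n^2}$.

### B.3 An idealized functional

For $B=\{n\}$ and for $B\not\ni n$, put $g_B=\prod_{b\in B}x_b$. Every $g_B$ is now $\pm\prod_{b\in B}x_b$ plus fewer than $2^{|B|}$ lower monomials with coefficients $\pm1$. So the $g_B$ form a basis. By induction on the degree, every monomial has an expansion in this basis of $\ell_1$ norm at most $2^{n^2}$.

A function $h$ with $\|h\|_\infty\le1$ has monomial coefficients of total magnitude at most $3^n$. Hence $h=\sum_Bh^Bg_B$ with $\sum_B|h^B|\le K$, where $K=2^{3n^2}$. Define $\lambda_0(h)=h^{\{n\}}$.

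The functional $\lambda$ vanishes on functions that ignore $x_n$, and on every $v_B$. Also $\lambda(x_n)=1$. Writing $\Lambda=\max_{\|h\|_\infty\le1}|\lambda(h)|$, we get

$$|\lambda(h)-\lambda_0(h)|=\Bigl|\sum_{B\ni n,\ |B|\ge2}h^B\,\lambda(g_B-v_B)\Bigr|\le K\Lambda\,2^{-9n^2}.$$

Since $|\lambda_0(h)|\le K$, this implies $\Lambda\le2K$. Consequently

$$|\lambda(f)-\lambda_0(f)|\le2^{1-3n^2}\le1/100.\tag{9}$$

### B.4 A recursion for $\lambda_0$

For $k=|B|\ge2$, we have the identity

$$a_B+(-1)^{k-1}a'_B=\sum_{j=1}^k(-1)^{k-j}a_{B\setminus\{b_j\}}.\tag{10}$$

To verify it, first suppose that $x_B$ has two equal adjacent letters. Only the deletion of one of these two can give an alternating word, and the two deletions cancel. Now suppose that $x_B$ alternates. Deleting an interior letter destroys the alternation. Deleting the last letter contributes $a_B$, and deleting the first contributes $(-1)^{k-1}a'_B$.

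Put $\gamma(B)=\lambda_0(a_B)$. Then $\gamma(\{n\})=1$, and $\gamma(B)=0$ if $n\notin B$. For the other sets, $\lambda_0(g_B)=0$ and (10) give

$$\gamma(B)=1[2t+\operatorname{alt}(B)>0]\sum_{j=1}^k(-1)^{k-j}\gamma(B\setminus\{b_j\}).\tag{11}$$

Fix $\xi$. Induction on $k$ shows that

$$\operatorname{alt}(C_k)=L_k+(-1)^k\Bigl(2\sum_{j\le k}s_j\xi_j-1\Bigr).$$

We draw three consequences.

(a) We have $2t+\operatorname{alt}(C_k)>0$ for every $k$.

(b) Let $k<m$, and let $b$ be position $1$ or lie in a block of index at least $k+2$. Then $w_b\le\frac49L_k+2S$. Since $L_k\ge3L$,

$$2t+\operatorname{alt}(C_k\cup\{b\})=2t+w_b-\operatorname{alt}(C_k)\le6S+1-\tfrac59L_k<0.$$

(c) Since $m$ is even, $2t+\operatorname{alt}(B(\xi))=2(t-s\cdot\xi)+1$.

Among subsets of $B(\xi)$, we claim that $\gamma$ vanishes except on $C_0,\dots,C_m$ and $B(\xi)$. We argue by induction on the size. For any other subset containing $n$, a nonzero term in (11) must come from deleting a position $b$ and leaving some $C_k$. That position is as in (b), so the indicator in (11) is zero.

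It follows that for $C_k$ and for $B(\xi)$, only the deletion of the leftmost position contributes to (11). By (a) and (c),

$$\gamma(B(\xi))=\varsigma\,1[s\cdot\xi\le t],\qquad\varsigma=\prod_{k=1}^{m+1}(-1)^k.$$

Summing over $\xi$ and using (9) proves (5). ∎

## Appendix C. Proof of Theorem 5.2

Take $m$ large and even, and apply Lemma 5.3 with $s_j=2^{j-1}$. Keep the resulting $f$. We now regard $y=P(X_1=0)$ and the vector $\theta$ of flip probabilities as variables, and write $\lambda(y,\theta)$ for $\lambda(f)$.

• **The form of $\lambda$.** For $B\neq\emptyset$, normalize the generator $(-1)^{|x_B|}/P_B(x_B)$ of $V_B$ so that its top monomial has coefficient $1$. In the factorization of $P_B$, only the marginal of the first position depends on $y$, and it is affine in $y$. Multiply the generator and its normalizing constant by the two values of that marginal. Each monomial coefficient of the normalized generator is then an affine function of $y$ divided by a common affine function $\ell_B(y)$, which is positive on $(0,1)$.

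These coefficients form a unitriangular matrix indexed by coalitions. Each entry of its inverse is a signed sum, over strictly decreasing chains of coalitions, of products of at most $n$ entries from distinct rows. The value $\lambda$ is a fixed linear combination of these inverse entries. This has two consequences.

First, for fixed $\theta$, the denominator of $\lambda$ divides $\prod_B\ell_B(y)$, and $\lambda=O(|y|^n)$ at infinity.

Second, $\lambda=U(y,\theta)/V(y,\theta)$ for coprime integer polynomials of degree $2^{O(n)}$, where $V$ does not vanish when all parameters lie in $(0,1)$.

• **The degree is exponential.** For our weights, the sum in (5) is $\sum_{i=0}^t(-1)^{|i|}$, where $|i|$ counts the ones in the binary expansion of $i$. It equals $0$ for odd $t$ and $\pm1$ for even $t$.

At the value of $\theta$ given by Lemma 5.3, the function $\lambda^2-\frac14$ therefore changes sign at least $2^m-1$ times as $y$ varies in $(0,1)$. Hence $\max(\deg_yU,\deg_yV)\ge(2^m-1)/2$.

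Multiply the resultant of $U$ and $V$ in $y$ by their leading coefficients in $y$. The product is a nonzero polynomial in $\theta$ of degree $2^{O(n)}$. It cannot vanish on a whole grid with more values per coordinate than its degree. So it is nonzero at some $\theta$ whose coordinates have $O(n)$ bits and lie within $\eta/2$ of $1/2$.

Fix this $\theta$. The chain is $\eta$-weak for every $y$: take $\pi_1$ to be the initial distribution and the other $\pi_j$ uniform. By the growth bound at infinity, the reduced denominator of $\lambda(\cdot,\theta)$ has degree

$$d\ge2^{m-1}-n-1.$$

• **From degree to bit length.** Let $Q=2^{n^3}$ and $y=j/(Q+1)$, with $j\in\{1,\dots,Q\}$. As a function of $j$,

$$\lambda=\frac{G(j)}{c\prod_{i=1}^d(u_ij+v_i)}.$$

Here $G$ is an integer polynomial, $c$ is a nonzero integer, $u_i\ne0$, $\gcd(u_i,v_i)=1$, and $G(-v_i/u_i)\neq0$. The degree of $G$ is $2^{O(n)}$, and all coefficients have $2^{O(n)}$ bits.

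Let $R_i=u_i^{\deg G}G(-v_i/u_i)$ and $R=\prod_iR_i$. Then $R$ is a nonzero integer with $\omega\le2^{O(n)}$ distinct prime factors. Moreover,

$$u_i^{\deg G}G(j)\equiv R_i\pmod{u_ij+v_i}.$$

So a prime that divides $u_ij+v_i$ but not $R$ cannot divide $G(j)$. Let $r_i(j)$ be the largest divisor of $u_ij+v_i$ coprime to $R$. The reduced denominator of $\lambda$ is a multiple of $\prod_ir_i(j)$.

Choose $j$ uniformly at random. The values $u_ij+v_i$ are distinct nonzero integers, so

$$\mathbb E\log|u_ij+v_i|\ge\log Q-O(1).$$

Since $\gcd(u_i,v_i)=1$, a prime power $q^k$ divides $u_ij+v_i$ with probability at most $q^{-k}+1/Q$. Put $H=\max_{i,j}|u_ij+v_i|$, so that $\log H\le2^{O(n)}$. Then

$$\mathbb E\log\frac{|u_ij+v_i|}{r_i(j)}\le\sum_{q\mid R,\ q\text{ prime}}\frac{\log q}{q-1}+\frac{\omega\log H}Q=O\bigl(\log^2(\omega+2)\bigr)=O(n^2).$$

Because $\log Q=\Theta(n^3)$, we have $\mathbb E\log r_i(j)\ge1$ for large $n$. Some $j$ therefore gives $\lambda$ a reduced denominator with at least $d=2^{\Omega(n)}$ bits.

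Finally, $\lambda=f_{\{n\}}(1)-f_{\{n\}}(0)$, so one of these two values has a reduced denominator with at least $d/2$ bits. All parameters of the chain have $O(n^3)$ bits. ∎
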